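# Lossless Data-Driven Predictive Control for Convex Monotone Parameter-Varying Systems With Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Angeli restrict the coefficients of a linear parameter-varying (LPV) Hankel predictor to a simplex in order to bound the effect of noise. We show that this restriction also yields a fundamental lemma for an infinite-dimensional class of nonlinear plants, without basis functions. We first characterize the continuous plants for which stagewise simplex predictions are safe under arbitrary known offsets: they are suprema of affine LPV models that are monotone with respect to a cone. We then consider the componentwise order, box-bounded noise, previewed scheduling, and constraints that limit the state from above. In this setting, a predictor with one coefficient vector per stage and state component certifies a convex finite-horizon task if and only if every data-consistent plant can accomplish it. Consistency is tested per transition and component, which is exact in the absence of measurement noise. The resulting controller solves a quadratic program. Whenever any controller uniformly stabilizes the target set for all consistent plants, this one does so exponentially for long enough horizons, and its cost bound approaches the minimax optimum exponentially fast in the horizon. For independent, identically distributed records, the number needed to certify a task is the reciprocal of a half-space depth, up to logarithms and factors linear in the dimension and horizon.

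## 1 Introduction

Data-driven predictive control replaces the model in model predictive control (MPC) by recorded trajectories. For linear systems, Willems' fundamental lemma [3] justifies this replacement and underlies data-enabled predictive control [4] and its robust variants [5]. The informativity framework [6] asks the sharper question of exactly which control objectives a given data set can guarantee.

Extensions beyond linear time-invariant systems usually start from a representation in which the unknown dynamics enter linearly. Examples are LPV representations [7], Koopman embeddings [8], kernel and Hilbert-space liftings [9,10], and parametrizations with unknown matrices [11]. Qualitative knowledge can replace such a representation. In particular, monotonicity permits finite abstractions to be built from data [12], at the price of discretizing the state space.

Wang and Angeli [1,2] constrain the Hankel coefficients to a simplex. This bounds the prediction mismatch caused by noise and leads to tube-based controllers that solve a quadratic program (QP). Their guarantees are sufficient conditions and rely on a coverage property that is checked after the experiment. They leave three questions open: how far the approach extends to nonlinear plants [1], how its conservatism can be reduced [1], and what an a priori data-richness condition for constrained trajectories should be [2].

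In this paper, we address these questions through one observation. Nonnegative coefficients preserve inequalities, so a predictor that reproduces every affine LPV model also bounds every supremum of such models. These suprema include positive LPV systems, max-plus systems and, in logarithmic coordinates, polynomial systems with positive coefficients and unknown degree.

We obtain four results. First, Theorem 1 identifies all continuous plants for which stagewise simplex prediction is safe under known additive offsets. For bounded constraint sets, these are only the affine LPV plants, whereas one-sided constraints allow an infinite-dimensional class. The other results concern this class for the componentwise order. Second, Theorem 2 gives a lossless predictor. If it does not certify a task, then some data-consistent plant cannot accomplish that task with any input. No rank, coverage, Lipschitz or small-noise condition is needed. Third, Theorem 3 proves recursive feasibility, exponential stability and near-minimax cost under a condition that is necessary for uniform stabilization by any controller. Fourth, Theorem 4 bounds from both sides the number of independent records that a task requires. Its corollaries give a condition on the input alone for Lipschitz plants, and convergence of the predictor to the true plant at any noise level when the noise bounds are tight.

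Several ingredients are known. Optimal control of *known* convex monotone systems is a convex problem [13,14], and monotonicity reduces certain robust traffic problems to one worst-case model [15]. Envelopes of data under convexity and monotonicity go back to Afriat [16], and suprema of bi-affine functions are an instance of Ball's polyconvexity [17]. Convex behaviors are studied in [18], and data-based convex bounds are used for one-step control in [19]. The relation between Tukey depth and the probability that a random convex hull contains a given point is established in [20]. We are not aware of earlier necessary and sufficient conditions for constrained multi-step control of this nonparametric class from noisy data, or of corresponding sample bounds.

Section 2 states the problem and proves the two representation theorems. Section 3 introduces the controller and analyzes its stability and data requirements. Section 4 contains examples, and Section 5 concludes.

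## 2 Preliminaries

Section 2.2 describes the plants and control tasks. Section 2.3 determines the scope of simplex prediction and derives the lossless predictor.

### 2.1 Notation

Vector inequalities, maxima, minima and absolute values are entrywise, and $x>0$ means that all entries are positive. We write $[x]_+:=\max\{x,0\}$, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\otimes$ for the Kronecker product. The unit simplex in $\mathbb R^{n_p}$ is $\mathbb P$, with vertices $\mathbf e_r$. Logarithms are natural.

For $v=(x,u,p)\in\mathbb V:=\mathbb R^n\times\mathbb R^m\times\mathbb P$, define
$$
\zeta(v):=p\otimes\operatorname{col}(1,x,u)\in\mathbb R^{n_\zeta},\qquad n_\zeta:=n_p(1+n+m).
$$
A *model* is a vector $\theta\in\mathbb R^{n_\zeta}$, identified with the scalar affine LPV function
$$
\theta^\top\zeta(v)=\sum_{r=1}^{n_p}p_r\,(c_r+a_r^\top x+b_r^\top u).
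$$

### 2.2 Problem Setup

Consider
$$
x_{k+1}=f^\ast(x_k,u_k,p_k)-d_k,\qquad \hat x_k=x_k+w_k, \tag{1}
$$
where $0\le d_k\le\bar d$ and $|w_k|\le\bar w$ for known vectors $\bar d,\bar w\ge0$. Any box-bounded additive disturbance takes this form once its upper bound is absorbed into $f^\ast$. Polytopic scheduling is expressed in barycentric coordinates, and $n_p=1$ gives time-invariant plants.

Prior knowledge about component $j$ is a polyhedron $\mathcal A_j=\{\theta\mid G_j\theta\le h_j\}$ on which $a_r\ge0$ for all $r$. These sign constraints are the only required prior. Sparsity, gain bounds or an upper bound on $f^\ast(0,0,p)$ may be added.

**Definition 1.** The class $\mathcal F$ of *convex monotone plants* consists of the continuous maps $f:\mathbb V\to\mathbb R^n$ of the form
$$
f_j(v)=\sup_{\theta\in\Theta_j}\theta^\top\zeta(v),\qquad \varnothing\ne\Theta_j\subseteq\mathcal A_j .
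$$

We assume $f^\ast\in\mathcal F$. Its families $\Theta_j^\ast$ are unknown and may be infinite. With only the sign prior, $\mathcal F$ contains every map $\sum_rp_rf^{(r)}(x,u)$ whose vertex maps $f^{(r)}$ are convex and nondecreasing in $x$. To see this, choose an affine minorant of each vertex map independently.

**Definition 2.** A *task* of length $L$ consists of an initial state $x_0$, scheduling values $p_0,\dots,p_{L-1}$, and a closed convex set $\mathcal T$ of sequences $(u_0,\dots,u_{L-1},x_1,\dots,x_L)$. On $\mathcal T$, the inputs are bounded and the states are bounded above. Decreasing the states preserves membership in $\mathcal T$.

A map $F$, possibly with entries equal to $+\infty$, *admits* the task if some $(\mathbf u,\mathbf z)\in\mathcal T$ satisfies
$$
z_0=x_0,\qquad z_{\ell+1}\ge F(z_\ell,u_\ell,p_\ell),\quad 0\le\ell<L. \tag{2}
$$

Tasks can encode input constraints, upper state constraints, terminal conditions and bounds on convex costs that are nondecreasing in the state. For $F\in\mathcal F$, monotonicity keeps every disturbed trajectory driven by $\mathbf u$ below $\mathbf z$. Thus a plant admits a task exactly when some input accomplishes it for all admissible disturbances, or equivalently for $d\equiv0$.

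### 2.3 Data-driven Representation

We first explain why Definition 1 is the natural class. Let $f:\mathbb V\to\mathbb R^n$ be any continuous map. A *simplex prediction* at $v$ is a finite sum
$$
\sum_ig_if(v^i)\qquad\text{with}\qquad g\ge0,\quad\sum_ig_i\zeta(v^i)=\zeta(v). \tag{3}
$$
The last equation implies $\mathbf 1^\top g=1$. Every stage of the noise-free predictor in [1] has this form if its scaling factor is one and the constant $1$ is appended to the state.

Given a matrix $C$, call simplex prediction *safe* for $(f,C)$ if the following holds for all initial states, inputs, scheduling values and offsets $o_\ell\in\mathbb R^n$. Whenever $z_0=x_0$, $x_{\ell+1}=f(x_\ell,u_\ell,p_\ell)+o_\ell$, and $z_{\ell+1}-o_\ell$ is a simplex prediction at $(z_\ell,u_\ell,p_\ell)$, one has $Cx_\ell\le Cz_\ell$ for all $\ell$. The offsets represent known additive loads.

**Theorem 1.** *Let $f$ be continuous. Simplex prediction is safe for $(f,C)$ if and only if there is a closed convex cone $\Lambda\subseteq\mathbb R^n$, containing the rows of $C$, such that for every $\lambda\in\Lambda$ the function $\lambda^\top f$ is a supremum of models with all $a_r\in\Lambda$. If $\{x\mid Cx\le\mathbf 1\}$ is bounded, this holds if and only if every component of $f$ is a single model.*

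**Proof.** *Sufficiency.* Suppose inductively that $\lambda^\top x_\ell\le\lambda^\top z_\ell$ for all $\lambda\in\Lambda$. Every model $\theta$ in the family representing $\lambda^\top f$ satisfies
$$
\theta^\top\zeta(x_\ell,u_\ell,p_\ell)\le\theta^\top\zeta(z_\ell,u_\ell,p_\ell)=\sum_ig_i\theta^\top\zeta(v^i)\le\lambda^\top(z_{\ell+1}-o_\ell).
$$
Taking the supremum over $\theta$ completes the induction.

*Necessity.* Let $\Phi$ consist of all functions $x_0\mapsto(Cx_\ell)_j$, over all $j$, all $\ell\ge0$, and all fixed sequences of inputs, scheduling values and offsets. A convex combination of trajectories driven by the same sequences is a predicted trajectory. Safety therefore makes every $\phi\in\Phi$ convex. Define
$$
\mathcal K:=\{s\mid\phi(y+s)\ge\phi(y)\ \text{ for all }y\in\mathbb R^n,\ \phi\in\Phi\}.
$$
This set is closed and is preserved by addition. For $s\in\mathcal K$, the convex function $t\mapsto\phi(y+ts)$ is bounded above as $t\to-\infty$, so it is nondecreasing. Hence $\mathcal K$ is a convex cone. Let $\Lambda$ be its dual cone. Taking $\ell=0$ shows that $\Lambda$ contains the rows of $C$.

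The cone $\mathcal K$ has two further properties. First,
$$
f(x+s,u,p)-f(x,u,p)\in\mathcal K\qquad\text{for all }s\in\mathcal K. \tag{4}
$$
Indeed, given $y$ and $\phi$, the function $\phi\bigl(f(\cdot,u,p)+y-f(x,u,p)\bigr)$ belongs to $\Phi$. Comparing its values at $x+s$ and $x$ gives (4).

Second, the error $s=\sum_ig_if(v^i)-f(v)$ of any prediction (3) belongs to $\mathcal K$. To see this, use that prediction in the first step with $o_0=y-f(v)$, so that $x_1=y$ and $z_1=y+s$. Use exact one-point predictions afterwards. Safety gives $\phi(y)\le\phi(y+s)$.

Now fix $\lambda\in\Lambda$ and define the convex, positively homogeneous function
$$
\psi(\xi):=\inf\Bigl\{\sum_ig_i\lambda^\top f(v^i)\Bigm| g\ge0,\ \sum_ig_i\zeta(v^i)=\xi\Bigr\}.
$$
By the second property, $\psi(\zeta(v))=\lambda^\top f(v)$. Using points with vertex scheduling shows that $\zeta(x,u,p)$ is interior to the domain of $\psi$ whenever $p>0$. Since $\psi$ is finite there, it is proper. Its closure is therefore the supremum of its linear minorants [21, Cor. 13.2.1].

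The closure can be evaluated as a limit along a segment from an interior point [21, Thm. 7.5]. Along the segment from $\zeta(x,u,\mathbf 1/n_p)$ to $\zeta(x,u,p)$, this limit is $\lambda^\top f(x,u,p)$ by continuity. Thus $\lambda^\top f$ is a supremum of models on all of $\mathbb V$. For each such model, $s\in\mathcal K$ and $t\ge0$, (4) gives
$$
c_r-t\,a_r^\top s\le\lambda^\top f(-ts,0,\mathbf e_r)\le\lambda^\top f(0,0,\mathbf e_r).
$$
Letting $t\to\infty$ shows that $a_r\in\Lambda$.

Finally, if $\{x\mid Cx\le\mathbf 1\}$ is bounded, then $\Lambda=\mathbb R^n$. Both $f_j$ and $-f_j$ are then separately convex in $(x,u)$ and in $p$, so $f_j$ is a model. The converse follows with $\Lambda=\mathbb R^n$. ∎

For $\Lambda=\mathbb R^n$, Theorem 1 gives the affine LPV plants. For the nonnegative orthant, it gives Definition 1 with the sign prior. We now show that the latter class has an exact representation in terms of noisy data.

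Suppose that $q$ records of (1) are available, each with $T$ transitions. List all transitions as $(\hat x^i,u^i,p^i,\hat x^i_+)$, $i=1,\dots,qT$, and form the shifted depth-two Hankel blocks
$$
H_\zeta:=\bigl[\zeta(\hat x^i-\bar w,u^i,p^i)\bigr]_i,\qquad H_+:=\bigl[\hat x^i_++\bar w+\bar d\,\bigr]_i .
$$
The *consistency set* $\Sigma$ contains those $f\in\mathcal F$ for which each component of each recorded transition can be explained by admissible noise and disturbance values. By continuity and monotonicity, this means that
$$
f(\hat x^i-\bar w,u^i,p^i)\le\hat x^i_++\bar w+\bar d,\qquad f(\hat x^i+\bar w,u^i,p^i)\ge\hat x^i_+-\bar w \tag{5}
$$
for all $i$. In particular, $f^\ast\in\Sigma$.

**Remark 1.** If $\bar w=0$, then $\Sigma$ is exactly the set of plants that could have generated the data. Otherwise, like the one-step consistency sets in [1,2], it ignores that the same noise sample occurs in several equations. Appendix A shows that retaining this coupling makes even one-step worst-case prediction NP-hard. Losslessness and minimax optimality below refer to $\Sigma$.

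The proposed predictor requires, for every stage $\ell$ and component $j$, vectors $g^{\ell,j},\nu^{\ell,j}\ge0$ such that
$$
\begin{aligned}
H_\zeta g^{\ell,j}+G_j^\top\nu^{\ell,j}&=\zeta(z_\ell,u_\ell,p_\ell),\\
(H_+g^{\ell,j})_j+h_j^\top\nu^{\ell,j}&\le z_{\ell+1,j}.
\end{aligned} \tag{6}
$$
For given scheduling values, these constraints are linear. With only the sign prior, $h_j=0$ and the first line reduces to
$$
\sum_ig_ip^i=p_\ell,\qquad\sum_ig_i\,p^i\otimes u^i=p_\ell\otimes u_\ell,\qquad\sum_ig_i\,p^i\otimes(\hat x^i-\bar w)\ge p_\ell\otimes z_\ell .
$$
This is a one-sided version of the simplex-constrained LPV predictor.

Say that transition $i$ *refutes* $\theta$ in component $j$ if $(\theta^\top H_\zeta)_i>(H_+)_{ji}$. Let $\mathcal M_j$ be the polyhedron of unrefuted models in $\mathcal A_j$, and define
$$
\bar f_j(v):=\sup_{\theta\in\mathcal M_j}\theta^\top\zeta(v)\in\mathbb R\cup\{+\infty\}.
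$$
The map $\bar f$ is nondecreasing in $x$, convex in $(x,u)$, and convex in $p$.

**Proposition 1.** *The constraints (6) are solvable at stage $\ell$ if and only if $z_{\ell+1}\ge\bar f(z_\ell,u_\ell,p_\ell)$. Adding finitely many models from the sets $\mathcal M_j$ to the families $\Theta_j^\ast$ produces a plant in $\Sigma$. Moreover, $\bar f=\sup_{f\in\Sigma}f$.*

**Proof.** By the first inequality in (5), every plant in $\Sigma$ has $\Theta_j\subseteq\mathcal M_j$. Hence it lies below $\bar f$, and $\mathcal M_j\ne\varnothing$.

The linear program defining $\bar f_j$ is thus feasible. Its dual minimizes the left side of the second line of (6) subject to the first line. The dual is infeasible when $\bar f_j=+\infty$ and attains the value $\bar f_j$ otherwise. This proves the first claim.

Adding finitely many unrefuted models preserves continuity and the first inequality in (5). It also preserves the second, because it can only increase $f^\ast$. Every $\theta\in\mathcal M_j$ therefore occurs in a consistent plant, which gives the last claim. ∎

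Duality is used similarly for parametric systems in [22]. Pointwise worst cases do not generally give exact multi-step statements, because different steps may require different plants. The next lemma shows that one plant suffices here.

**Lemma 1.** *Let $\Theta_j^\ast\subseteq\mathcal N_j\subseteq\mathcal A_j$ and $F_j:=\sup_{\theta\in\mathcal N_j}\theta^\top\zeta$. If $F$ does not admit a task of length $L$, then neither does some plant obtained from $f^\ast$ by adding at most $(n+m)L+1$ models in total from the sets $\mathcal N_j$.*

**Proof.** Let $\mathcal S$ be the set of points of $\mathcal T$ that satisfy (2) for $f^\ast$. It is closed and convex. It is also bounded: the states are bounded above by Definition 2, and below by the trajectories of the continuous map $f^\ast$ under bounded inputs. For $\theta\in\mathcal N_j$, define
$$
\mathcal S_{\ell,j,\theta}:=\{(\mathbf u,\mathbf z)\in\mathcal S\mid z_{\ell+1,j}\ge\theta^\top\zeta(z_\ell,u_\ell,p_\ell)\}.
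$$
These are compact convex subsets of $\mathbb R^{(n+m)L}$ with empty intersection. By Helly's theorem, at most $(n+m)L+1$ of them already have empty intersection. Add the corresponding models to $f^\ast$. Any solution of (2) in $\mathcal T$ for the new plant would lie in all the selected sets. ∎

**Theorem 2.** *Let $f^\ast\in\mathcal F$. For any data generated by (1) and any task, the following are equivalent.*

*(a) Some $(\mathbf u,\mathbf z)\in\mathcal T$ satisfies (6) with $z_0=x_0$.*

*(b) One input sequence accomplishes the task for all $f\in\Sigma$ and all admissible disturbances.*

*(c) Every $f\in\Sigma$ admits the task, with an input that may depend on $f$.*

*The input of any solution in (a) works in (b).*

**Proof.** By Proposition 1, a solution in (a) satisfies (2) for every $f\in\Sigma$, which gives (b). Clearly (b) implies (c). If (a) fails, then $\bar f$ does not admit the task. Lemma 1 with $\mathcal N_j=\mathcal M_j$ gives a plant that does not admit it either. This plant belongs to $\Sigma$ by Proposition 1, so (c) fails. ∎

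We say that the data *certify* a task if (a) holds. Any feedback, adaptive or dual controller that succeeds on all of $\Sigma$ verifies (c). No such controller can therefore guarantee a task that (6) does not certify.

**Remark 2.** Sharing one coefficient vector between components remains safe but is not lossless. Take $f^\ast=([u_1+u_2-1]_+,[u_1-u_2]_+)$, with exact data at a fixed state and the four inputs in $\{0,1\}^2$. At $u=(\frac12,\frac12)$, the two diagonals of the square certify $f_1\le0$ and $f_2\le0$, respectively. No common $g$ certifies both.

## 3 Lossless Data-Driven Predictive Control

Section 3.1 defines the receding-horizon scheme, Section 3.2 establishes its closed-loop properties, and Section 3.3 determines how many records it needs.

### 3.1 Proposed Predictive Control Scheme

Let $\mathcal Y=\{(x,u)\mid C_xx+C_uu\le h\}$ with $C_x\ge0$ entrywise. We assume that $(0,0)\in\mathcal Y$, and that on $\mathcal Y$ the input is bounded and $x\le x_{\max}$. The objective is to steer the state to the target $\{x\mid x\le0\}$, with stage cost
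$$
J(x,u):=\|[x]_+\|^2+u^\top Ru,\qquad R\succ0 .
$$
For plants with nonnegative states, this is regulation to the origin. Other targets $\{x\mid x\le x_s\}$ are obtained by translation.

**Assumption 1.** The scheduling sequence belongs to a set $\mathscr P$ that is closed under time advance. At time $k$, the values $p_k,\dots,p_{k+L-2}$ are known.

Given an upper estimate $\bar x_k$ of the state, the controller solves
$$
\begin{aligned}
\min\quad&\sum_{\ell=0}^{L-1}J(z_\ell,u_\ell)\\
\text{s.t.}\quad&z_0=\bar x_k,\qquad(z_\ell,u_\ell)\in\mathcal Y\quad(0\le\ell\le L-1),\\
&\text{(6) holds with scheduling value }p_{k+\ell}\quad(0\le\ell\le L-2).
\end{aligned} \tag{7}
$$
With epigraph variables for $[z_\ell]_+$, this is a convex QP with $n(L-1)qT$ Hankel coefficients. Its minimum is attained whenever it is feasible. Denote its value by $V_L(\bar x_k,\mathbf p_k)$, where $\mathbf p_k=(p_k,p_{k+1},\dots)$.

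**Algorithm 1.** Initialize $\bar x_0=\hat x_0+\bar w$. At each time $k$:

1. Solve (7) and apply its first optimal input.
2. Measure $\hat x_{k+1}$ and set $\bar x_{k+1}=\min\{z^\star_1,\ \hat x_{k+1}+\bar w\}$.

### 3.2 Stability and Recursive Feasibility

We compare Algorithm 1 with a controller that is told both the plant and the entire scheduling sequence. Define
$$
V^\star(x,\mathbf p):=\sup_{f\in\Sigma}\ \inf_{\mathbf u}\Bigl\{\sum_{k\ge0}J(x_k,u_k)\Bigm|x_0=x,\ x_{k+1}=f(x_k,u_k,p_k),\ (x_k,u_k)\in\mathcal Y\Bigr\}.
$$
Since $x_0=\bar x_0$ is compatible with the first measurement, no controller can guarantee the constraints and a cost below $V^\star(\bar x_0,\mathbf p_0)$ on all of $\Sigma$.

**Assumption 2.** There are $x^\circ>0$ and $T_\circ\ge1$ such that, for every $f\in\Sigma$ and $\mathbf p\in\mathscr P$:

(i) $f(0,0,p_0)\le0$;

(ii) some input steers the undisturbed plant from $x^\circ$ to $x_{T_\circ}\le x^\circ/2$, with $(x_k,u_k)\in\mathcal Y$ for $k<T_\circ$.

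This assumption is necessary for uniform stabilization. Suppose that some controller, even a clairvoyant one, satisfies the constraints and achieves $J(x_k,u_k)\le\beta(\|[x_0]_+\|,k)$ near the target, with one $\beta\in\mathcal{KL}$ for all $f\in\Sigma$ and $\mathbf p\in\mathscr P$. Taking $x_0=0$ gives (i), and taking a small $x_0>0$ gives (ii). The next theorem shows that the assumption is also sufficient.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Set $\varrho:=\min_jx_j^\circ$ and $\gamma:=4T_\circ\sup_{\mathcal Y}J/(3\varrho^2)$. Given $\bar V>0$, let $\Gamma:=\max\{\gamma,\bar V/\varrho^2\}$, and choose $L$ such that*
$$
\varepsilon_L:=\Gamma^2(1-1/\Gamma)^{L-1}<1 .
$$
*If $V^\star(\bar x_0,\mathbf p_0)\le\bar V$, then, for every plant in $\Sigma$ and all admissible noise and disturbances, (7) is feasible at all times, $(x_k,u_k)\in\mathcal Y$, and*
$$
J(x_k,u_k)\le\Gamma\Bigl(1-\frac{1-\varepsilon_L}{\Gamma}\Bigr)^k\|[\bar x_0]_+\|^2,\qquad
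\sum_{k\ge0}J(x_k,u_k)\le\frac{V^\star(\bar x_0,\mathbf p_0)}{1-\varepsilon_L}. \tag{8}
$$
*The hypothesis on $\bar x_0$ holds whenever $\|[\bar x_0]_+\|^2\le\bar V/\Gamma$.*

**Proof.** *Step 1: a local cost bound.* By Theorem 2 and Assumption 2(ii), every $\mathbf p\in\mathscr P$ has an admissible predicted segment $(\mathbf z,\mathbf u)$ from $x^\circ$ with $z_{T_\circ}\le x^\circ/2$. Since (6) bounds the successor only from below, we may take $z_{T_\circ}=x^\circ/2$.

Proposition 1 and Assumption 2(i) give $\bar f(0,0,p_k)\le0$. By convexity, $(t\mathbf z,t\mathbf u)$ is then an admissible predicted segment for every $t\in[0,1]$. Concatenating segments with scales $t,t/2,t/4,\dots$ gives an infinite predicted trajectory from $tx^\circ$ of cost at most $\frac43t^2T_\circ\sup_{\mathcal Y}J$.

If $\|[x]_+\|\le\varrho$, take $t=\|[x]_+\|/\varrho$, so that $x\le tx^\circ$. Lowering the initial state to $x$ preserves feasibility and does not increase the cost. Hence, for every horizon $N\ge1$,
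$$
\max\{V_N(x,\mathbf p),V^\star(x,\mathbf p)\}\le\gamma\|[x]_+\|^2\qquad\text{if }\|[x]_+\|\le\varrho. \tag{9}
$$
This proves the last assertion of the theorem. Considering also the case $\|[x]_+\|>\varrho$, we obtain
$$
V_N(x,\mathbf p)\le\bar V\quad\Longrightarrow\quad V_N(x,\mathbf p)\le\Gamma\|[x]_+\|^2. \tag{10}
$$
Note that $\Gamma\ge4/3$, because $\sup_{\mathcal Y}J\ge\|x^\circ\|^2\ge\varrho^2$.

*Step 2: initial feasibility.* Fix $b>V^\star(\bar x_0,\mathbf p_0)$. Consider the task that requires $(x_\ell,u_\ell)\in\mathcal Y$ for $\ell<L$, $x_L\le x_{\max}$, and $\sum_{\ell<L}J(x_\ell,u_\ell)\le b$. Every $f\in\Sigma$ admits it, so Theorem 2 gives $V_L(\bar x_0,\mathbf p_0)\le b$. Letting $b$ decrease yields
$$
V_L(\bar x_0,\mathbf p_0)\le V^\star(\bar x_0,\mathbf p_0)\le\bar V. \tag{11}
$$

*Step 3: decrease.* We use the standard argument for MPC without terminal conditions [23]. Suppose that $W_k:=V_L(\bar x_k,\mathbf p_k)\le\bar V$, and let $S_\ell$ be the cost of an optimal solution from stage $\ell$ onward. The stages of (6) have separate coefficients, so each tail is optimal for its own initial state. By (10), $S_\ell\le\Gamma J(z^\star_\ell,u^\star_\ell)$, and thus $S_{\ell+1}\le(1-1/\Gamma)S_\ell$. Therefore
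$$
\|[z^\star_{L-1}]_+\|^2\le S_{L-1}\le\varepsilon_LW_k/\Gamma^2\le\varrho^2 .
$$
By (9) and (10), there is a feasible two-stage continuation from $z^\star_{L-1}$ of cost at most $\gamma\varepsilon_LW_k/\Gamma^2\le\varepsilon_LJ(\bar x_k,u_k)$.

Remove the first stage of the optimal solution, replace its last stage by this continuation, and lower $z_1^\star$ to $\bar x_{k+1}$. The result is feasible at time $k+1$, and
$$
W_{k+1}\le W_k-(1-\varepsilon_L)J(\bar x_k,u_k)\le\Bigl(1-\frac{1-\varepsilon_L}{\Gamma}\Bigr)W_k. \tag{12}
$$
Together with (11), this proves recursive feasibility.

*Step 4: the true state.* If $x_k\le\bar x_k$, then $x_{k+1}\le\bar f(\bar x_k,u_k,p_k)\le z^\star_1$. Since also $x_{k+1}\le\hat x_{k+1}+\bar w$, we have $x_k\le\bar x_k$ for all $k$. Thus $(x_k,u_k)\in\mathcal Y$ and $J(x_k,u_k)\le J(\bar x_k,u_k)\le W_k$. Iterating and summing (12), and using (10) and (11), gives (8). ∎

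As $\bar V$ and $L$ increase, Theorem 3 covers every initial condition with finite minimax cost. The state converges to the target despite persistent measurement noise, and no coverage certificate is required.

**Remark 3.** Assumption 2 has a sufficient linear-programming test. It holds if there is $(x^\circ,u^\circ)\in\mathcal Y$ with $x^\circ>0$ such that $\bar f(0,0,p)\le0$ and $\bar f(x^\circ,u^\circ,p)<x^\circ$ at the vertices of a polytope in $\mathbb P$ containing the scheduling values. Indeed, convexity then makes $\lambda^k(x^\circ,u^\circ)$ a predicted trajectory for some $\lambda\in(0,1)$.

### 3.3 Data Richness

Now suppose that the $q$ records are independent repetitions of one experiment. Dependence within a record is unrestricted. Let $\pi_j(\theta)$ be the probability that some transition of a record refutes $\theta$ in component $j$. For $\delta\in(0,1]$, set
$$
f_j^\delta(v):=\sup\{\theta^\top\zeta(v)\mid\theta\in\mathcal A_j,\ \pi_j(\theta)<\delta\}.
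$$

**Definition 3.** The *depth* $\delta^\star$ of a task is the supremum of those $\delta\in(0,1]$ for which $f^\delta$ admits it. If there are none, $\delta^\star:=0$.

For $T=1$, the inequality $y\ge f_j^\delta(v)$ says that every half-space $\{(\xi,y')\mid\theta^\top\xi>y'\}$ with $\theta\in\mathcal A_j$ that contains $(\zeta(v),y)$ has probability at least $\delta$. This is a one-sided Tukey depth.

For the lower bound, consider a procedure that reads the data and either abstains or returns a controller. Call it *$\eta$-reliable* if, for every plant in $\mathcal F$ and every admissible causal disturbance rule, it returns a controller that fails the task with probability at most $\eta$. The rules generating the initial states, inputs and scheduling values of the experiment are held fixed.

**Theorem 4.** *Let $f^\ast\in\mathcal F$, let the records be independent and identically distributed, and let $\eta\in(0,1)$.*

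*(i) If*
$$
q\ge\frac5\delta\Bigl(n_\zeta\log\frac{16T}{\delta}+\log\frac{2n}{\eta}\Bigr), \tag{13}
$$
*then $f^\ast\le\bar f\le f^\delta$ on $\mathbb V$ with probability at least $1-\eta$. On this event, the data certify all tasks of depth greater than $\delta$, of every length.*

*(ii) A task of length $L$ and depth $\delta^\star$ is certified with probability at most $q((n+m)L+1)\delta^\star$.*

*(iii) If $\bar w=0$, any $\eta$-reliable procedure returns a controller for this task with probability at most $\eta+q((n+m)L+1)\delta^\star$.*

**Proof.** (i) We use the $\varepsilon$-net bound of [24]. Suppose that a suitably measurable family of events cuts out at most $\Pi$ subsets from any $2q$ points. If $q\ge8/\delta$, the probability that $q$ independent samples miss some event of probability at least $\delta$ is at most $2\Pi\,2^{-\delta q/2}$.

The half-spaces $\{(\xi,y)\mid\theta^\top\xi>y\}$ have Vapnik–Chervonenkis dimension at most $n_\zeta$. Which records refute $\theta$ is determined by which transitions do. Sauer's lemma thus gives $\Pi\le(2eqT/n_\zeta)^{n_\zeta}$. Applying $\log t\le t/8+\log8-1$ with $t=\delta q/n_\zeta$ yields
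$$
\log\bigl(\Pi\,2^{-\delta q/2}\bigr)\le n_\zeta\log\frac{16T}{\delta}-\frac{\delta q}{5}\le\log\frac{\eta}{2n}.
$$
By a union bound over $j$, with probability at least $1-\eta$ every unrefuted model has $\pi_j(\theta)<\delta$. Then $\bar f\le f^\delta$, and Proposition 1 gives the remaining claims.

(ii) The claim is trivial if $\delta^\star=1$. Otherwise, take $\delta\in(\delta^\star,1]$. The models of $f^\ast$ are never refuted, so Lemma 1 applies to $f^\delta$. It gives a plant $f'\ge f^\ast$ that does not admit the task and has at most $(n+m)L+1$ additional models, each with $\pi_j(\theta)<\delta$.

The event $E$ that some record refutes an additional model has probability at most $q((n+m)L+1)\delta$. Outside $E$, we have $f'\in\Sigma$, so the task is not certified. Let $\delta\downarrow\delta^\star$.

(iii) Run the experiment on $f'$ with the following disturbance rule. Draw $d_k$ as in the experiment on $f^\ast$, and apply $d_k+f'(v_k)-f^\ast(v_k)$, which is nonnegative. If this vector ever violates the upper bound $\bar d$, apply zero from that step onward.

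Since $\bar w=0$, such a violation occurs exactly when the corresponding transition of $f^\ast$ refutes an additional model. The two experiments therefore produce identical data outside $E$. Every controller fails the task on $f'$, so the procedure returns one with probability at most $\eta$ on $f'$, and at most $\eta+\Pr(E)$ on $f^\ast$. Again let $\delta\downarrow\delta^\star$. ∎

Depth can be bounded without knowing the plant. Let $\mu$ be the law of one experiment, including its true states. The following change of measure is related to single-policy concentrability in offline reinforcement learning [25].

**Corollary 1.** *Suppose that the priors impose $\|a_r\|_1,\|b_r\|_1\le\kappa$, and that the experimental states and inputs are bounded by $M$ in the maximum norm. Fix $\chi\ge1$ and $\tau\in(0,1]$, let (13) hold with $\delta=\tau^2/\chi$, and put*
$$
\epsilon:=2(1+\kappa)\|\bar w\|_\infty+\|\bar d\|_\infty,\qquad\epsilon_\tau:=\epsilon+(4\kappa+2)M\tau .
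$$
*With probability at least $1-\eta$, the following holds simultaneously for all laws $\mu'\ll\mu$ that have deterministic scheduling and satisfy $\mathbb E_\mu(d\mu'/d\mu)^2\le\chi$. The inputs $\mathbb E_{\mu'}u_\ell$ and the states*
$$
z_\ell=\mathbb E_{\mu'}x_\ell+\epsilon_\tau\sum_{i<\ell}\kappa^i\,\mathbf 1,\qquad0\le\ell\le T,
$$
*satisfy (6).*

**Proof.** Let $\theta\in\mathcal A_j$ have $\pi_j(\theta)<\delta$, and put $D:=\theta^\top\zeta(x_\ell,u_\ell,p_\ell)-x_{\ell+1,j}$. On records that do not refute $\theta$, the noise bounds give $D\le\epsilon$. By the Cauchy–Schwarz inequality, refuting records have $\mu'$-probability less than $\sqrt{\chi\delta}=\tau\le1$.

Under $\mu'$, the scheduling is fixed, so $D$ ranges over an interval of length at most $(4\kappa+2)M$. Hence $\mathbb E_{\mu'}D\le\epsilon_\tau$. Since $\zeta$ is affine in $(x,u)$,
$$
\theta^\top\zeta(z_\ell,\mathbb E_{\mu'}u_\ell,p_\ell)\le\mathbb E_{\mu'}x_{\ell+1,j}+\epsilon_\tau+\kappa\epsilon_\tau\sum_{i<\ell}\kappa^i=z_{\ell+1,j}.
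$$
Now apply Theorem 4(i) and Proposition 1. ∎

For example, repeat an experiment with fixed initial state and scheduling, using the input $\mathbf u^0+\sigma\mathbf s$, where $\mathbf s\in\{-1,1\}^{mT}$ is uniform. For $\beta\in[-1,1]^{mT}$, the density $\prod_i(1+\beta_is_i)$ has second moment at most $e^{\|\beta\|^2}$ and gives the mean input $\mathbf u^0+\sigma\beta$. For bounded $\|\beta\|$, of the order of $n_\zeta/\tau^2$ records therefore suffice, up to logarithms. The predictor then certifies that the response to this deterministic input lies below the mean response to the randomized one, up to the stated error.

**Remark 4.** Identification in the same class needs exponentially many samples. Take $n=1$, $f^\ast=0$ and inputs in $[-1,1]^m$, and consider $f_s=[s^\top u/m-\frac12]_+$ for $s\in\{-1,1\}^m$. By Hoeffding's inequality, one input distinguishes at most a fraction $e^{-m/8}$ of these plants from $f^\ast$. With fewer than $e^{m/8}$ transitions, some $f_s$ reproduces all the data, although it differs from $f^\ast$ by $\frac12$ at $u=s$.

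The mismatch bound in [1] is proportional to the noise level. When the noise bounds are tight, the conservatism of (6) vanishes at any fixed noise level.

**Corollary 2.** *Let $\mathcal C\subset\mathbb R^{n+m}\times\operatorname{ri}\mathbb P$ be compact. Suppose that $(x_0,u_0,p_0)$ has a density bounded below by $c>0$ on a relative neighborhood of $\mathcal C$. Suppose also that $(w_0,w_1,d_0)$ is independent of $(x_0,u_0,p_0)$ and has $(\bar w,-\bar w,\bar d)$ in its support. Then, almost surely, $\bar f\to f^\ast$ uniformly on $\mathcal C$ as records are appended.*

**Proof.** Use the maximum norm, and let $\omega$ be a modulus of continuity of $f^\ast$ near $\mathcal C$. Fix a small $t>0$ and $v\in\mathcal C$, and let $B$ be the relative ball of radius $t$ about $v$. Suppose that
$$
\theta^\top\zeta(v)>f_j^\ast(v)+\omega(2t)+2t .
$$
Reflect a point of $B$ about $v$ separately in $(x,u)$ and in $p$. The average of $\theta^\top\zeta$ over the four resulting points is $\theta^\top\zeta(v)$. Thus $\theta^\top\zeta\ge\theta^\top\zeta(v)$ on at least a quarter of $B$.

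Let $P_t>0$ be the probability that $(w_0,w_1,d_0)$ lies within $t$ of $(\bar w,-\bar w,\bar d)$. Given this event, $(\hat x_0-\bar w,u_0,p_0)$ has density at least $c$ on $B$. Whenever it falls in $B$, the corresponding entry of $H_+$ is at most $f_j^\ast(v)+\omega(2t)+2t$. Hence
$$
\pi_j(\theta)\ge\delta_t:=cP_t\operatorname{vol}(B)/4,
$$
and $\delta_t$ does not depend on $v$. It follows that $f^{\delta_t}\le f^\ast+(\omega(2t)+2t)\mathbf 1$ on $\mathcal C$. Theorem 4(i) gives uniform convergence in probability. Since appending records can only decrease $\bar f$, the convergence is almost sure. ∎

## 4 Examples

**Nonlinear plants.** Max-plus systems $x_j^+=\max_{i,l}\{\alpha_{ji}+x_i,\ \beta_{jl}+u_l\}$ belong to $\mathcal F$ and satisfy the gain bound of Corollary 1 with $\kappa=1$. So that polynomial dynamics can be treated as well, consider positive variables obeying
$$
X_j^+=\sum_t\gamma_{jt}\prod_iX_i^{\alpha_{jti}}\prod_lU_l^{\beta_{jtl}},\qquad\gamma_{jt}>0,\quad\alpha_{jti}\ge0 .
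$$
In the coordinates $x=\log X$ and $u=\log U$, each component is a log-sum-exp function, so the plant belongs to $\mathcal F$. The coefficients, exponents and number of terms may all be unknown. Box-bounded noise then corresponds to bounded relative errors.

**A sharp noise threshold from two transitions.** Let $n=m=2$, $n_p=1$, $\bar d=0$ and $\bar w=\epsilon\mathbf 1$. The constraints are $x\le2\cdot\mathbf 1$, $u\ge0$ and $u_1+u_2\le1$. Besides the sign prior, we know only that $f^\ast(0,0)\le0$. Starting from $\hat x=(1,1)$, the inputs $(1,0)$ and $(0,1)$ produce the measurements $(0.4,1.4)$ and $(1.4,0.4)$.

Neither transition decreases both states, and the data cannot identify even a linear model. Nevertheless, equal weights give
$$
\bar f\bigl((1-\epsilon)\mathbf 1,\tfrac12\mathbf 1\bigr)\le(0.9+\epsilon)\mathbf 1 .
$$
For $\epsilon<0.05$, Remark 3 and Theorem 3 give exponential stabilization of the target for all consistent plants. For $\epsilon\ge0.05$, the plant
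$$
x_1^+=x_1-\tfrac12(u_1-u_2),\qquad x_2^+=x_2+\tfrac12(u_1-u_2)
$$
explains both transitions from $x=0.95\cdot\mathbf 1$. It conserves $x_1+x_2$, so no controller can give such a guarantee.

**LPV plants with two-sided constraints.** Let $x^+=\sum_rp_r(A_rx+B_ru)$, with no sign restrictions. Suppose that a gain $K$ is known, together with a polytope $\{x\mid Fx\le\mathbf 1\}$ that every $A_r+B_rK$ contracts by a factor $\lambda<1$. By Farkas' lemma, $F(A_r+B_rK)=M_rF$ with $M_r\ge0$ and $M_r\mathbf 1\le\lambda\mathbf 1$. With $y=Fx$ and $u=K\hat x+\tilde u$,
$$
y^+=\sum_rp_r\bigl(M_ry+FB_r\tilde u+FB_rKw\bigr).
$$
Given a bound $|FB_rKw|\le\bar d/2$, this has the form (1), with priors $\|a_r\|_1\le\lambda$ and $c_r=\bar d_j/2$. The rows of $F$ positively span the state space. Compact polytopic state and input constraints, with the latter tightened for $Kw$, can therefore be written as in Section 3.1.

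Set $t_s:=\|\bar d\|_\infty/(2-2\lambda)$. Assumption 2 holds about $y=t_s\mathbf 1$, using $\tilde u=0$, provided that $(t\mathbf 1,0)$ is admissible for some $t>t_s$. Theorem 3 then gives constraint satisfaction and convergence to the compact set $\{x\mid Fx\le t_s\mathbf 1\}$ without a coverage condition. Here optimality refers to the convex monotone class in the coordinates $y$, which is larger than the original LPV class.

## 5 Conclusion

The simplex constraint makes Hankel prediction valid for suprema of LPV models that are monotone with respect to a cone. For the componentwise order and one-sided convex tasks, it yields an exact description of what can be guaranteed over the consistency set. It also yields a near-minimax QP controller and a depth condition that determines the required number of independent records up to explicit factors.

Losslessness for other cones remains open, as do output feedback and inexact scheduling previews. The sample bounds concern repetitions of a fixed experiment, and it would be useful to know how much a safe adaptive experiment can improve on them.

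## Appendix A. Consistency with a single noise realization

Let $\Sigma_1\subseteq\Sigma$ contain the plants that reproduce all the data with one admissible realization of the noise and disturbances. The following reduction is of the kind familiar from interval linear algebra.

**Proposition 2.** *Computing $\sup_{f\in\Sigma_1}f_j(v)$ from rational data and polyhedral priors is NP-hard, even for one transition without inputs or scheduling.*

**Proof.** Given positive integers $\alpha_1,\dots,\alpha_k$, it is NP-complete to decide whether some $\xi\in\{-1,1\}^k$ satisfies $\mathbf 1^\top\xi=\alpha^\top\xi=0$. This is the equal-cardinality partition problem [26].

Take $n=k+3$, $\bar d=0$ and $\bar w=\operatorname{col}(\mathbf 1,0,0,0)$, with the single transition $\hat x=\hat x_+=0$. Write $\xi$ for the first $k$ states. Let the priors fix
$$
f_1=\dots=f_k=0,\qquad f_{k+1}=\mathbf 1^\top\xi,\qquad f_{k+2}=\alpha^\top\xi,
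$$
and allow the models $c+a^\top\xi$, with $a\in[0,1]^k$ and arbitrary $c$, in the last component.

A plant belongs to $\Sigma_1$ exactly when $f_{k+3}(\xi)=0$ for some $\xi\in[-1,1]^k$ with $\mathbf 1^\top\xi=\alpha^\top\xi=0$. Given such a $\xi$, each model of $f_{k+3}$ satisfies
$$
c\le-a^\top\xi\le\mathbf 1^\top[-\xi]_+=\tfrac12\|\xi\|_1 ,
$$
and a single model attains this bound. Hence $\sup_{f\in\Sigma_1}f_{k+3}(0)$ is the maximum of $\frac12\|\xi\|_1$ over these $\xi$. It equals $k/2$ if and only if the partition instance is solvable. ∎
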